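# An Exact Growth Law for the Information Gain on Arrhenius Parameters with Application to Isothermal Mass-Action Experiments

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Measurements at one temperature often determine only a few combinations of the rate constants of a mechanism. We establish what is gained, in the low-noise limit, by varying the temperature. Each of $n$ rate constants follows an Arrhenius law with $p\ge2$ unknown parameters. The runs are isothermal, the noise is Gaussian, and the prior has a bounded density of compact support. The observable is analytic, with level sets that are semialgebraic in the rate constants, as holds for sufficiently sampled concentration histories. For almost every choice of $m$ conditions, each repeated $s$ times, we prove that the expected information gain is $\frac12\rho_m\log s+O(1)$, where

$$\rho_m=\min_U\{\,p(n-\dim U)+m\,r(U)\,\}.$$

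Here $U$ ranges over linear subspaces of log-rate constants, and $r(U)$ is the generic rank of a single run on $U$. This gives the exact number of conditions needed to reach the largest growth rate. For concentration histories, one further condition generically reduces the parameters that fit the data to finitely many parallel affine spaces, which do not depend on the design. Finally, we consider three classes of mass-conserving mechanisms: those with a freely chosen initial mixture, first-order ones, and connected reversible ones that relax to a positive equilibrium. In each class, the history of one species at enough temperatures generically determines the Arrhenius parameters of every reaction that affects it, up to finitely many alternatives.

KEY WORDS: Bayesian optimal experimental design; Expected information gain; Under-determined experiments; Arrhenius law; Identifiability; Ax–Schanuel theorem

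## 1. INTRODUCTION

Before a series of kinetics experiments is optimized, one should know which rate parameters it can determine and how many different conditions it must contain. Bisetti et al. [4] studied shock-tube designs for the two Arrhenius parameters of one reaction, with the rest of the mechanism held fixed. A single run confined the posterior to a straight strip in the $(\log A,E)$ plane, and at low noise two distinct temperatures were preferred. The information grew logarithmically with the number of runs. They proposed concentration histories as the next observable to study. We ask what these findings become when all reactions are uncertain.

The Laplace methods of [11, 12] express the expected information gain through the Jacobian of the forward map and, in the under-determined case, through an integral over a non-informative manifold. They take the rank and the manifold as given. At a fixed temperature the rank can be far below the number of reactions, even when all species are measured [7]. The same difficulty arises for partially observed first-order networks [14].

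Temperature dependence has been used to separate rate constants in particular schemes, for example in [2]. Cole and Morgan [6] relate the parameter redundancy of a model with covariates to that of the model without them. Sontag [15] showed that $2D+1$ generic experiments reveal all that can be revealed about an analytic model with $D$ parameters, without determining what that is. Ovchinnikov et al. [13] compute the number of experiments needed for a given rational differential equation whose parameters are the same in every run. We know of no earlier general formula for the rank, or description of the non-informative set, under Arrhenius temperature dependence.

Our main result is such a formula, for isothermal runs and observables with semialgebraic level sets. Every subspace of log-rate constants gives an upper bound on the rank by a count of equations and unknowns. We prove that the best of these bounds is always attained. The proof combines the symmetry between runs with Ax's theorem on exponentials [1], used as in the theory of atypical intersections [16]. The formula resembles the dimension formula for amoebas in [8], which concerns a different map and also uses the countability of rational subspaces.

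In Section 2, we set out the model and prove the growth law. In Section 3, we determine the non-informative set and the constant term of the information gain, assuming that the level sets are given by Laurent polynomials. In Section 4, we apply the results to mass-action mechanisms and compute examples. Section 5 gives conclusions and limitations.

## 2. EXPECTED INFORMATION GAIN IN A SERIES OF EXPERIMENTS

### 2.1. Data, rate laws and assumptions

A *condition* $\xi$ consists of the temperature and possibly other settings. It ranges over a connected open set $\Xi$ in a Euclidean space. The vector of rate constants is given by

$$\log k=\theta\,\phi(\xi),\qquad \theta\in\mathbb R^{n\times p},\quad p\ge2. \tag{1}$$

The map $\phi:\Xi\to\mathbb R^p$ is real analytic, its components are linearly independent, and its first component is $1$. The usual choices are $(1,-1/\mathcal RT)^\top$ and $(1,\log T,-1/\mathcal RT)^\top$, where $\mathcal R$ is the gas constant.

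A run returns $g(\log k,\xi)$ plus independent Gaussian noise, normalized to have identity covariance. The map $g:\mathbb R^n\times\Xi\to\mathbb R^q$ is real analytic and depends nontrivially on its first argument $x$. Its second argument accounts for the initial mixture and for known equilibrium constants.

A *design* is a list $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$. If each condition is repeated $s$ times, the averaged data are

$$Y=\Phi_{\boldsymbol\xi}(\theta)+s^{-1/2}Z,\qquad \Phi_{\boldsymbol\xi}(\theta)=\big(g(\theta\phi(\xi_i),\xi_i)\big)_{i=1}^m, \tag{2}$$

with $Z$ standard Gaussian. The prior of $\theta$ has a bounded density of compact support. The expected information gain $I_s(\boldsymbol\xi)$ is the mutual information $I(\theta;Y)$. All asymptotic statements are for $s\to\infty$ with the design fixed.

**Assumption A.** For each $\xi$, the level sets of $k\mapsto g(\log k,\xi)$ are semialgebraic subsets of $(0,\infty)^n$.

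**Assumption B.** There are countably many Laurent polynomials

$$P_l(k,\xi)=\sum_{\alpha\in\mathcal A_l}a_{l\alpha}(\xi)\,k^\alpha,$$

with $\mathcal A_l\subset\mathbb Z^n$ finite and each $a_{l\alpha}$ analytic and not identically zero, such that $g(\log k,\xi)=g(\log k',\xi)$ if and only if $P_l(k,\xi)=P_l(k',\xi)$ for all $l$.

Assumption B implies Assumption A by Hilbert's basis theorem. Neither requires $g$ itself to be algebraic. Section 4.1 verifies Assumption B for concentration histories.

For a linear subspace $U\subset\mathbb R^n$, define

$$r(U)=\max_{x,\xi}\ \dim\big(D_xg(x,\xi)\,U\big).$$

The number $\dim U-r(U)$ is the generic dimension of a level set within a coset of $U$. Under Assumption B, one may therefore compute $r(U)$ from the $P_l$ in place of $g$. We also put

$$U_\infty=\{u: D_xg(x,\xi)u=0\text{ for all }x,\xi\},\qquad d=p(n-\dim U_\infty),$$

$$\rho_m=\max_{\theta,\boldsymbol\xi}\ \operatorname{rank}D\Phi_{\boldsymbol\xi}(\theta).$$

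We write $U^p$ for the matrices whose $p$ columns lie in $U$. A subspace is *rational* if it is spanned by rational vectors. We repeatedly use the fact that an analytic matrix function on a connected open set has its maximal rank almost everywhere.

### 2.2. Ax's theorem and the low-noise limit

We use the following case of [1, Theorem 3].

**Ax's theorem.** *Let $y_1,\dots,y_t$ be real-analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has maximal rank $e$, then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_t,\exp y_1,\dots,\exp y_t)\ge t+e.$$

The next lemma converts ranks into information. It is of a familiar kind, see [10, 11, 12]. We prove it because our maps have critical points and our priors may be discontinuous. Differential and discrete entropy are denoted by $h$ and $H$.

**Lemma 1**

*Let $\Phi:\mathbb R^D\to\mathbb R^Q$ be analytic with maximal rank $\rho$. Let $\theta$ have a bounded density of compact support, and let $Y=\Phi(\theta)+s^{-1/2}Z$. Then $I(\theta;Y)=\frac\rho2\log s+O(1)$. If $\rho=D$ and $J=\det(D\Phi^\top D\Phi)^{1/2}$, then*

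$$I(\theta;Y)=\frac D2\log\frac{s}{2\pi e}+h(\theta)+\mathbb E\log J(\theta)-H(\theta\mid\Phi(\theta))+o(1). \tag{3}$$

*Proof*

Fix a compact cube containing the support. The constants $C$ below depend only on this cube and on $\Phi$. We use three facts.

- The image of the cube is a compact subanalytic set of dimension $\rho$. By the uniformization theorem [3], it is covered by $C\delta^{-\rho}$ balls of radius $\delta\le1$.
- The fibers of an analytic map on the cube have a bounded number of connected components [3].
- The logarithm of the modulus of a nonzero analytic function is locally integrable, by Weierstrass preparation.

Take $\delta=s^{-1/2}$, and let $b$ be the center of the first covering ball that contains $\Phi(\theta)$. Then

$$I(\theta;Y)\le H(b)+\tfrac s2\,\mathbb E|\Phi(\theta)-b|^2\le\tfrac\rho2\log s+C. \tag{4}$$

Next choose $\rho$ components $\Phi'$ of $\Phi$ and $D-\rho$ coordinates $\theta''$ such that $\Psi=(\Phi',\theta'')$ has Jacobian determinant $\Delta\not\equiv0$. A change of variables gives

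$$h(\Psi)=h(\theta)+\mathbb E\log|\Delta|-H(\theta\mid\Psi).$$

Here $H(\theta\mid\Psi)\le C$, and $h(\Psi)\le h(\Phi')+C$. Adding independent noise does not decrease entropy, so

$$I(\theta;Y)\ge h(\Phi')+\tfrac\rho2\log\tfrac s{2\pi e}\ge\tfrac\rho2\log s+h(\theta)+\mathbb E\log|\Delta|-C. \tag{5}$$

This proves the first claim.

Now let $\rho=D$ and $\eta>0$. Partition the cube into finitely many small cubes $B_i$, $i\ge1$, away from $\{J=0\}$, and a remainder $B_0$ of volume at most $\eta$. We can arrange that on each small cube $\Phi$ is injective and equals $(w,\psi(w))$ in orthonormal coordinates, where $w\in\mathbb R^D$ and $\psi$ is $\eta$-Lipschitz on $\mathbb R^D$. Put

$$\mathcal E=I(\theta;Y)-\tfrac D2\log\tfrac s{2\pi e}-h(\theta)-\mathbb E\log J.$$

Define $\mathcal E_i$ in the same way for the prior conditioned on $B_i$, ignoring cells of probability zero. If $\iota$ is the index of the cell containing $\theta$, the chain rules give

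$$\mathcal E=\sum_i\mathbb P(B_i)\,\mathcal E_i-H(\iota\mid Y).$$

For $i\ge1$, the first block $Y_1$ of the data carries information $h(w)+\frac D2\log\frac s{2\pi e}+o(1)$. The second block adds at most $\frac s2\mathbb E|\psi(w)-\psi(Y_1)|^2\le D\eta^2/2$. Also, $\log J$ differs from $\log|\det Dw|$ by $O(\eta^2)$. Hence $\limsup_s|\mathcal E_i|\le C\eta^2$.

For $i=0$, the conditional entropy of $\theta$ lies between $\log\mathbb P(B_0)-O(1)$ and $C$. By (4), (5) and the integrability of $\log J$ and $\log|\Delta|$, the term $\mathbb P(B_0)\mathcal E_0$ tends to zero with $\eta$, uniformly in $s\ge1$.

Finally, $H(\iota\mid Y)\to H(\iota\mid\Phi(\theta))$, by data processing and the lower semicontinuity of mutual information. This limit differs from $H(\theta\mid\Phi(\theta))$ by $H(\theta\mid\Phi(\theta),\iota)\le C\,\mathbb P(B_0)$. Letting $s\to\infty$ and then $\eta\to0$ proves (3). □

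### 2.3. The growth law

**Theorem 1**

*Under Assumption A, for every $m\ge1$,*

$$\rho_m=\min_U\{\,p(n-\dim U)+m\,r(U)\,\}, \tag{6}$$

*where $U$ ranges over the linear subspaces of $\mathbb R^n$. Moreover:*

*(i) There is a smallest rational minimizer $U_m$. For almost every $(\theta,\boldsymbol\xi)$, it is the smallest rational subspace $U$ with $\ker D\Phi_{\boldsymbol\xi}(\theta)\subset U^p$.*

*(ii) For almost every design, $I_s(\boldsymbol\xi)=\frac12\rho_m\log s+O(1)$. No design with $m$ conditions has a larger coefficient of $\log s$.*

*(iii) We have $\rho_m\le d$, with equality if and only if*

$$m\ \ge\ m^*:=\left\lceil p\max_{r(U)>0}\frac{\dim U-\dim U_\infty}{r(U)}\right\rceil. \tag{7}$$

*Proof*

*Step 1: the upper bound.* Write $\omega=(\theta,\boldsymbol\xi)$, $x_i=\theta\phi(\xi_i)$ and $G_i=D_xg(x_i,\xi_i)$. The derivative $D\Phi$ maps $U^p$ into $\prod_iG_iU$. Thus

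$$\dim(\ker D\Phi\cap U^p)\ge p\dim U-\sum_i\dim G_iU\ge p\dim U-m\,r(U). \tag{8}$$

This proves "$\le$" in (6). It also shows that if $U$ attains the value $\rho_m$, then $\ker D\Phi\subset U^p$ wherever the rank is $\rho_m$.

If $m<p$, the vectors $\phi(\xi_i)$ are independent for almost every design. The $x_i$ can then be prescribed freely, so $\rho_m=m\,r(\mathbb R^n)$. The kernel contains $uv^\top$ for every $u$ and every $v$ orthogonal to the $\phi(\xi_i)$. Hence (6) and (i) hold with $U_m=\mathbb R^n$. In Steps 2–4 we assume $m\ge p$.

*Step 2: the rational hull of the kernel.* Let $\Omega$ be the set of $\omega$ at which the rank is $\rho_m$ and the $\phi(\xi_i)$ span $\mathbb R^p$. It is open and has full measure. For $\omega\in\Omega$, the linear map

$$\Lambda:\mathbb R^{n\times p}\to(\mathbb R^n)^m,\qquad \Lambda\delta=(\delta\phi(\xi_i))_i,$$

is injective. Let $L$ be its image, and put $K_i=\ker G_i$ and $K=\prod_iK_i$. Then

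$$\mathcal N(\omega):=\Lambda(\ker D\Phi)=L\cap K.$$

Let $R$ be the smallest rational subspace that contains $\mathcal N(\omega)$ for all $\omega\in\Omega$.

Suppose a rational linear form $\lambda$ does not vanish on $R$. Appending the row $\lambda\circ\Lambda$ to $D\Phi$ gives rank $\rho_m+1$ at some $\omega$, and hence at almost every $\omega$. There are countably many such forms. So for almost every $\omega$,

$$\text{every rational form that vanishes on }\mathcal N(\omega)\text{ vanishes on }R. \tag{9}$$

Permuting the conditions permutes the $m$ blocks of $\mathcal N(\omega)$. Therefore $R$ is invariant under permutations of the blocks. Define the rational subspace

$$U=\{u:(u,-u,0,\dots,0)\in R\}.$$

If $z\in R$, subtracting its image under a transposition shows that $z_i-z_j\in U$. Let $R'=R+\{(u,\dots,u):u\in U\}$. Then $U^m\subset R'$, and the blocks of any element of $R'$ still differ by elements of $U$. Consequently

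$$R'=\{z:\ z_1\in U',\ z_i-z_1\in U\text{ for all }i\}, \tag{10}$$

where $U'=\{u:(u,\dots,u)\in R'\}$ contains $U$.

Fix $\omega\in\Omega$ that satisfies (9) and has $\dim G_iU=r(U)$ for all $i$. Almost every $\omega$ qualifies, since $(\theta,\xi)\mapsto(\theta\phi(\xi),\xi)$ is a submersion. Write $\mathcal N=\mathcal N(\omega)$.

*Step 3: transversality.* We claim that

$$R=(L\cap R)+(K\cap R). \tag{11}$$

If $\mathcal N=0$, then $R=0$ and there is nothing to prove. Otherwise, by the constant rank theorem, the fiber of $\Phi_{\boldsymbol\xi}$ is an analytic manifold near $\theta$. Let $X$ be the image under $\Lambda$ of a small coordinate ball in this fiber around $\theta$. It passes through $x=(x_1,\dots,x_m)$ with tangent space $\mathcal N$. All its tangent spaces lie in $L\cap R$, so $X\subset x+(L\cap R)$.

Choose $t=\dim R$ integer linear forms that restrict to coordinates on $R$, and let $y_1,\dots,y_t$ be their restrictions to $X$. By (9), these functions are independent over $\mathbb Q$ modulo constants. Their Jacobian has rank $\dim\mathcal N$. Ax's theorem gives

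$$\dim R+\dim\mathcal N\le\operatorname{trdeg}\mathbb R(y)+\operatorname{trdeg}\mathbb R(\exp y).$$

The first term on the right is at most $\dim(L\cap R)$. For the second, consider

$$\mathcal S=\{\exp z:\ z\in x+R,\ |z-x|_\infty<\varepsilon,\ g(z_i,\xi_i)=g(x_i,\xi_i)\text{ for all }i\}.$$

This set is semialgebraic, by Assumption A and because $R$ is rational. For small $\varepsilon$, the implicit function theorem places it inside a manifold of dimension $\dim(K\cap R)$. A semialgebraic set has the same dimension as its Zariski closure [5, Section 2.8]. After shrinking $X$ we have $\exp X\subset\mathcal S$, and the $\exp y_j$ are Laurent monomials in the coordinates on $\exp X$. So the second term is at most $\dim(K\cap R)$.

We have shown that

$$\dim R+\dim\mathcal N\le\dim(L\cap R)+\dim(K\cap R).$$

The two subspaces on the right intersect in $\mathcal N$, and (11) follows.

*Step 4: the count.* The space $L$ contains all tuples $(u,\dots,u)$, because the first component of $\phi$ is $1$. Thus (11) also holds for $R'$, and

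$$\dim\mathcal N=\dim(L\cap R')+\dim(K\cap R')-\dim R'. \tag{12}$$

Put $a=\dim U$ and $b=\dim U'-a$. We evaluate the three terms using (10).

First, $\dim R'=ma+b$.

Second, the differences $\phi(\xi_i)-\phi(\xi_1)$ span the vectors with first component zero. So $\Lambda\delta\in R'$ exactly when the first column of $\delta$ lies in $U'$ and the other columns lie in $U$. Hence $\dim(L\cap R')=pa+b$.

Third, let $U''=U'\cap\bigcap_i(K_i+U)$ and $w=\dim U''-a$. The map $z\mapsto z_1+U$ on $K\cap R'$ has kernel $\prod_i(K_i\cap U)$ and image $U''/U$. Hence $\dim(K\cap R')=m(a-r(U))+w$.

Equation (12) now reads

$$\dim\mathcal N=pa-m\,r(U)+w.$$

On the other hand, $G_iU''=G_iU$ for each $i$. The first inequality of (8), applied to $U''$, gives

$$\dim\mathcal N\ge p(a+w)-m\,r(U).$$

Since $p\ge2$, we must have $w=0$. Therefore $\rho_m=p(n-a)+m\,r(U)$, which proves (6).

*Step 5: the remaining claims.* By Step 1, $\ker D\Phi\subset\tilde U^p$ for every minimizer $\tilde U$, including $U$. Conversely, if $\tilde U$ is rational and $\ker D\Phi\subset\tilde U^p$, then (9) gives $R\subset\tilde U^m$, so $U\subset\tilde U$. This proves (i) with $U_m=U$.

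Claim (ii) follows from Lemma 1, because $\Phi_{\boldsymbol\xi}$ has maximal rank at most $\rho_m$, with equality for almost every design.

For (iii), the choice $U=U_\infty$ in (6) gives $\rho_m\le d$. Equality holds exactly when $m\,r(U)\ge p(\dim U-\dim U_\infty)$ for all $U$. This is automatic if $r(U)=0$, since then $U\subset U_\infty$. □

**Remark 1**

Part (i) covers the measurement of a target reaction when the other rates are unknown. Generically, all Arrhenius parameters of reaction $j$ are locally determined by $m$ conditions if and only if the $j$th coordinate vanishes on $U_m$.

**Remark 2**

Formula (6) fails without temperature dependence. For $p=1$ and $g=k_1+k_2$, the rank is $1$ for all $m$, whereas (6) gives $\min(m,2)$. It also fails without Assumption A. For $g=|x|^2$ and $\phi=(1,-1/\mathcal RT)^\top$, the response is quadratic in $1/T$. Then $\rho_m\le3$, whereas (6) gives $\min(m,2n)$. In particular, a polynomial surrogate in $\log k$ need not obey the growth law.

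## 3. THE NON-INFORMATIVE SET

In this section Assumption B is in force. Let $\mathcal A=\bigcup_l\mathcal A_l$. Translation along $u$ leaves all the $P_l$ unchanged exactly when $\alpha\cdot u=0$ for every exponent, so

$$U_\infty=\mathcal A^\perp. \tag{13}$$

Let $\mathcal G$ be the set of pairs $(M,B)$ with the following properties. The matrix $M\in\mathbb Q^{n\times n}$ has a transpose that is the identity on $U_\infty$ and permutes each $\mathcal A_l$. The matrix $B$ lies in $(U_\infty^\perp)^p$ and satisfies

$$a_{l\alpha}\,e^{\alpha^\top B\phi}=a_{l,M^\top\alpha}\qquad\text{for all }l\text{ and }\alpha\in\mathcal A_l. \tag{14}$$

Finitely many of the $\mathcal A_l$ span $U_\infty^\perp$. Hence there are finitely many such $M$, each of finite order. By (14), $M$ determines $B$, so $\mathcal G$ is finite. Substituting (14) into $P_l$ shows that each pair is a symmetry:

$$g(Mx+B\phi(\xi),\xi)=g(x,\xi). \tag{15}$$

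Let $\bar\theta$ be the orthogonal projection of $\theta$ onto $(U_\infty^\perp)^p\cong\mathbb R^d$, and let $\bar f$ be its prior density. The data depend on $\theta$ only through $\bar\theta$. Let $F_{\boldsymbol\xi}$ be the $d\times d$ matrix $D\Phi_{\boldsymbol\xi}^\top D\Phi_{\boldsymbol\xi}$ in orthonormal coordinates on this space.

**Theorem 2**

*Suppose Assumption B holds and $m\ge m^*+1$. For almost every design and almost every $\theta$,*

$$\{\theta':\Phi_{\boldsymbol\xi}(\theta')=\Phi_{\boldsymbol\xi}(\theta)\}=\bigcup_{(M,B)\in\mathcal G}\big(M\theta+B+U_\infty^p\big). \tag{16}$$

*For almost every design,*

$$I_s(\boldsymbol\xi)=\frac d2\log\frac s{2\pi e}+\frac12\,\mathbb E\log\det F_{\boldsymbol\xi}(\bar\theta)-\mathbb E\log\sum_{(M,B)\in\mathcal G}\bar f(M\bar\theta+B)+o(1). \tag{17}$$

*Proof*

*Step 1: separation of exponentials.* Let $\mathcal F$ be the field generated over $\mathbb R$ by the components of $\phi$, the $a_{l\alpha}$, and all their partial derivatives. The group

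$$\Gamma=\{v\in\mathbb R^p:e^{v\cdot\phi}\in\mathcal F\}$$

contains the first coordinate axis $\mathbb Re_1$. Write $\mathcal F$ as an increasing union of finitely generated fields $\mathcal F_j$ that contain the components of $\phi$. If $v_1,\dots,v_t$ are independent over $\mathbb Q$ modulo $\mathbb Re_1$ and all $e^{v_i\cdot\phi}$ lie in $\mathcal F_j$, then Ax's theorem gives $t\le\operatorname{trdeg}\mathcal F_j$. So $\Gamma/\mathbb Re_1$ is countable, and $\Gamma$ is a null set. Almost every $\theta$ therefore satisfies

$$\theta^\top\alpha\notin\Gamma\qquad\text{for all nonzero }\alpha\in\mathbb Z^n. \tag{18}$$

Exponentials $e^{v\cdot\phi}$ from distinct cosets of $\Gamma$ are linearly independent over $\mathcal F$. Indeed, a shortest relation can be written as $1+\sum_if_ie^{v_i\cdot\phi}=0$, with nonzero $f_i\in\mathcal F$ and $v_i\notin\Gamma$. Its partial derivatives are shorter relations, so they vanish term by term. Each $f_ie^{v_i\cdot\phi}$ is then a nonzero constant, contradicting $v_i\notin\Gamma$.

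*Step 2: parameters that no condition separates.* Write $\theta'\sim\theta$ if the two parameters give the same response at every $\xi$. Suppose this holds and $\theta$ satisfies (18). Then, for each $l$,

$$\sum_{\alpha\in\mathcal A_l}a_{l\alpha}e^{\alpha^\top\theta'\phi}=\sum_{\alpha\in\mathcal A_l}a_{l\alpha}e^{\alpha^\top\theta\phi}.$$

The terms on the right belong to distinct cosets, and the left side has the same number of terms. So there is a permutation $\pi_l$ of $\mathcal A_l$ with

$$a_{l\alpha}e^{\alpha^\top\theta'\phi}=a_{l,\pi_l\alpha}e^{(\pi_l\alpha)^\top\theta\phi}. \tag{19}$$

In particular, $\theta'^\top\alpha-\theta^\top\pi_l\alpha\in\Gamma$. Consider an integer relation $\sum_i n_i\alpha_i=0$ with $\alpha_i\in\mathcal A_{l_i}$. It gives $\theta^\top\sum_i n_i\pi_{l_i}\alpha_i\in\Gamma$, and hence $\sum_i n_i\pi_{l_i}\alpha_i=0$ by (18).

All the $\pi_l$ are thus restrictions of one rational linear map $M^\top$, which we take to be the identity on $U_\infty$. Let $B$ be the projection of $\theta'-M\theta$ onto $(U_\infty^\perp)^p$. Then (19) becomes (14). Together with (15), this shows that the class of $\theta$ under $\sim$ is the right side of (16).

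*Step 3: one extra condition suffices.* This step is a standard device, compare [13, 15]. We work in $\mathbb R^d$. For almost every choice of the first $m^*$ conditions, Theorem 1 shows that their forward map $\Phi$ is an immersion outside a closed null set $C$. The set $\Phi(C)$ has zero $d$-dimensional Hausdorff measure. Since $\Phi$ is locally bi-Lipschitz outside $C$, the set $\Phi^{-1}(\Phi(C))$ is null.

For almost every $\bar\theta$, the fiber therefore consists of isolated points and is countable. Each member that is not equivalent to $\bar\theta$ is separated from it by almost every further condition, by analyticity. The exceptional set of pairs $(\bar\theta,\boldsymbol\xi)$ is measurable, being a projection of a locally closed set. Fubini's theorem gives (16).

*Step 4: the constant term.* Apply (3) to $\bar\theta$. By the area formula, the conditional probabilities on a fiber are proportional to $\bar f/J$. The symmetries (15) preserve volume, because each $M$ has finite order. So $J$ is constant on the fiber. Its points $M\bar\theta+B$ are almost surely distinct, and hence

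$$H(\bar\theta\mid\Phi_{\boldsymbol\xi}(\bar\theta))=-\mathbb E\log\frac{\bar f(\bar\theta)}{\sum_{\mathcal G}\bar f(M\bar\theta+B)}.$$

Substitution into (3) gives (17). □

**Remark 3**

The under-determined approximations in [4, 12] contain an integral over a manifold that is in general curved and changes with the design. Under Theorem 2, the manifold is flat and is the same for almost all designs. Its contribution, together with that of multiple modes, is the last expectation in (17), which does not involve $\boldsymbol\xi$. The limiting difference between two generic designs is therefore given by the Bayesian D-criterion $\frac12\mathbb E\log\det F_{\boldsymbol\xi}$ alone.

## 4. DESIGN OF MASS-ACTION EXPERIMENTS

### 4.1. Forward model

In an isothermal reactor the concentrations obey

$$\dot c=V(c)=\sum_{j=1}^nk_jV_j(c),\qquad V_j(c)=C_j(c)\big(c^{\nu_j'}-\kappa_j(T)\,c^{\nu_j''}\big)\gamma_j,\qquad c(0)=c_0(\xi). \tag{20}$$

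The vectors $\nu_j',\nu_j''$ have nonnegative integer entries, and $\gamma_j=\nu_j''-\nu_j'\ne0$. The known analytic function $\kappa_j\ge0$ is the reciprocal equilibrium constant, or zero for an irreversible step. The third-body factor $C_j$ is either $1$ or a nonzero linear form with nonnegative coefficients. The initial mixture $c_0\ge0$ is analytic in $\xi$.

We assume conservation of mass: some vector with positive entries is orthogonal to every $\gamma_j$. Forward orbits of $V$, and of each $V_j$, that start in the nonnegative orthant then remain there and are bounded.

The *signal* is a linear function $\sigma(c)$, such as the concentration of one species. It is sampled at $2(n+\dim\Xi)+1$ times in a fixed interval, and the samples form $g$.

Sontag's theorem [15, Theorem 2] says that, for an analytic response with $D$ parameters, almost every choice of $2D+1$ inputs separates all pairs of parameters that some input separates. We apply it with parameter $(x,\xi)$ and input $t$, and fix such a choice of times. Two sample vectors then agree exactly when the whole histories agree. This in turn holds exactly when the derivatives at $t=0$ agree. Thus Assumption B holds with

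$$P_l=(V^l\sigma)(c_0),$$

where vector fields act as derivations. Each $P_l$ is a homogeneous polynomial of degree $l$ in $k$.

### 4.2. Which reactions can be measured

A reaction is *silent* if the signal never depends on its rate constant. Silent reactions can be deleted without changing the data.

**Theorem 3**

*In the setting of Section 4.1, suppose that no reaction is silent and that one of the following holds.*

*(a) The initial mixture is free: $\Xi$ is an open set of pairs $(T,c_0)$ with $c_0>0$.*

*(b) The mechanism is first order: every $V_j$ is linear.*

*(c) For some condition there is a state $c^*>0$ with $V_j(c^*)=0$ for all $j$ and $\sigma(c^*)\ne\sigma(c_0)$, to which the solution converges for every $k>0$. In addition, the graph that joins reactions $i$ and $j$ when $\sum_l\gamma_{il}\gamma_{jl}/c_l^*\ne0$ is connected.*

*Then $U_\infty=0$. For almost every design and parameter, $m^*\le np$ conditions determine all $np$ Arrhenius parameters locally, and $m^*+1$ conditions determine them up to the finite set $\mathcal G$.*

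*In cases (a) and (b), every $M$ in $\mathcal G$ is a permutation matrix. Each alternative is then a relabeling of the reactions, with the fixed factors $e^{B\phi}$.*

Case (c) allows the radicals to be absent initially, as they are in a shock tube.

*Proof*

For (a) and (b) we show that for each $j$ there is an $\alpha$ with

$$\alpha+Ne_j\in\mathcal A\quad\text{for infinitely many }N. \tag{21}$$

Write $V=k_jV_j+V'$, and let $k'$ denote the other rate constants.

*Case (a).* There is a least $b\ge0$ with $V_jV'^b\sigma\not\equiv0$. Otherwise $V^l\sigma=V'^l\sigma$ for all $l$, and reaction $j$ would be silent. By minimality, the part of $V^{b+N}\sigma$ of degree $N$ in $k_j$ is $k_j^NV_j^NV'^b\sigma$.

Choose a monomial $k'^\alpha$ of $V'^b\sigma$ whose coefficient $f$ satisfies $V_jf\not\equiv0$. If $V_j^Nf\equiv0$ for some $N$, then $f$ is a polynomial in time along each orbit of $V_j$. Orbits in the orthant are bounded, so $f$ is constant along them. This gives $V_jf\equiv0$, a contradiction. Hence no $V_j^Nf$ vanishes identically on the open set $\Xi$, and (21) holds.

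*Case (b).* The signal at time $1$ is the entire function $\sum_lP_l/l!$ of $k$. Expand it in powers of $k'$. By Duhamel's formula, each coefficient is a finite sum of iterated integrals over bounded simplices. The integrands involve $k_j$ only through factors $e^{tk_jV_j}$ with $t\ge0$. Conservation of mass bounds these factors uniformly for $k_j\ge0$.

Since reaction $j$ is not silent, some coefficient is nonconstant in $k_j$ at some condition. Being bounded on $[0,\infty)$, it is not a polynomial. This proves (21).

By (21), every $e_j$ lies in the span of $\mathcal A$, so $U_\infty=0$ by (13). Also, the closed convex cone generated by $\mathcal A$ is the nonnegative orthant. For $(M,B)\in\mathcal G$, the map $M^\top$ sends this cone onto itself, so it permutes the coordinate rays. It preserves the sum of the coordinates, because each $P_l$ is homogeneous. It is therefore a permutation matrix.

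*Case (c).* Use the inner product $\langle a,b\rangle=\sum_la_lb_l/c_l^*$ on the span of the $\gamma_j$. The linearization of (20) at $c^*$ on this space is $-Q(k)$, where

$$Q(k)=\sum_jk_j\,v_j\langle v_j,\cdot\rangle,\qquad v_j=\big(C_j(c^*)\,(c^*)^{\nu_j'}\big)^{1/2}\gamma_j.$$

The operator $Q(k)$ is positive definite. Let $\lambda_i(k)$ be its eigenvalues.

We first show that $\chi=\det(z-Q(k))$ is irreducible over $\mathbb R(k)$. Otherwise, by Gauss's lemma, it is a product of two nonconstant homogeneous polynomials that are monic in $z$. Since $\chi$ has degree one in each $k_j$, each $k_j$ occurs in exactly one factor. Since $\det Q\ne0$, each factor contains some $k_j$. By connectedness there are $k_i$ and $k_j$ in different factors with $\langle v_i,v_j\rangle\ne0$. Setting $z=1$ and all other rates to zero turns $\chi$ into

$$(1-k_i|v_i|^2)(1-k_j|v_j|^2)-k_ik_j\langle v_i,v_j\rangle^2.$$

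This is not a function of $k_i$ times a function of $k_j$, a contradiction.

By the Poincaré–Dulac theorem [9, Section 5], there are analytic coordinates near $c^*$ in which the system is polynomial and has only resonant terms. The $i$th coordinate of a solution is then a polynomial in $t$ times $e^{-\lambda_it}$. For large $t$, the function $\sigma(c(t))-\sigma(c^*)$ is a convergent power series in these coordinates without constant term. It is analytic in $t$ and nonzero at $t=0$, so it does not vanish for all large $t$. Its exponential decay rate therefore equals

$$f_a=\sum_ia_i\lambda_i$$

for some nonzero vector $a$ of nonnegative integers, which may depend on $k$.

Let $u\in U_\infty$. The decay rate is constant along every line $\log k+\tau u$. By irreducibility there is a ball of values of $\log k$ on which the eigenvalues are simple, and hence analytic. Suppose no $\partial_uf_a$ vanishes identically on this ball. Choose a point where all of them are nonzero. Along a short segment through it in direction $u$, each $f_a$ equals the constant decay rate at only countably many points. This is impossible, since there are only countably many $a$.

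So $\sum_ia_i\partial_u\lambda_i=0$ for some $a$. This is an identity in the splitting field of $\chi$. The derivation $\partial_u=\sum_ju_jk_j\partial_{k_j}$ extends uniquely to that field, and thus commutes with the Galois group. The group is transitive on the $\lambda_i$. Summing the identity over it yields

$$0=\partial_u\operatorname{tr}Q=\sum_ju_jk_j|v_j|^2.$$

Hence $u=0$.

In all three cases, the statements about the number of conditions follow from Theorems 1 and 2. □

**Remark 4**

The reactor in [4] is adiabatic, and local determination extends to such models in the following sense. Suppose the forward map depends analytically on a heat-release parameter in an interval, and equals (2) when that parameter is zero. Let $U_\infty=0$ and $m\ge m^*$. For almost every design, some $np\times np$ minor of the Jacobian is nonzero at some $\theta$ in the isothermal model. It remains nonzero for all values of the heat release outside a discrete set. For those values, Lemma 1 gives $I_s=\frac{np}2\log s+O(1)$.

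### 4.3. Examples

**Interconverting isomers.** Let $N\ge3$ isomers interconvert through all $n=N(N-1)$ first-order steps, with independent rates $k_{ij}$ for $i\to j$. Start with pure isomer 1 and monitor only that species. We claim that

$$\rho_m=(N-1)\min\{pN,\,2m\},\qquad m^*=\lceil pN/2\rceil. \tag{22}$$

With unit initial concentration, the Laplace transform $\hat c_1(z)$ is $1/z$ times a ratio of monic polynomials of degree $N-1$. So $r(\mathbb R^n)\le2N-2$.

Let $S$ be the set of steps in a two-way star centered at 1, or in a two-way path that starts at 1 and visits every isomer. If the other rates are zero, the signal generically determines the rates in $S$ up to finitely many choices. For the star, this follows from the partial fractions

$$1/\hat c_1=z+\sum_j\frac{k_{1j}z}{z+k_{j1}}.$$

For the path $1,2,\dots,N$, it follows from the continued fraction

$$1/\hat c_1=z+k_{12}-\frac{k_{12}k_{21}}{z+k_{21}+k_{23}-\cdots}.$$

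Setting the rates outside $S$ to zero in the polynomial matrix $(k_{ij}\,\partial P_l/\partial k_{ij})$ thus shows that $r(U)$ is at least the dimension of the projection of $U$ onto the coordinates in $S$.

Choose a set $S_U$ of $\dim U$ coordinates onto which $U$ projects bijectively. Then $r(U)\ge|S\cap S_U|$. Take $S$ to be the star with probability $1/N$, and a uniformly random path otherwise. Every step belongs to $S$ with probability $2/N$, so $r(U)\ge2\dim U/N$. The minimum in (6) is therefore attained at $U=0$ or $U=\mathbb R^n$, which gives (22).

For ten isomers, one temperature reveals only 18 combinations of the 90 rate constants. With $p=2$, ten generic temperatures determine all 180 Arrhenius parameters locally, and nine do not.

**Michaelis–Menten kinetics.** Suppose $k_2$ and $(k_{-1}+k_2)/k_1$ are measured, and let $p=2$. Three temperatures give six equations for six unknowns. However, the plane $U$ along which $k_2$ is constant has $r(U)=1$, and (6) gives

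$$(\rho_1,\rho_2,\rho_3,\rho_4)=(2,4,5,6).$$

Four temperatures are needed. The set $\mathcal G$ consists of the identity and

$$(k_1,k_{-1},k_2)\mapsto(k_1k_2/k_{-1},\ k_2^2/k_{-1},\ k_2).$$

No number of temperatures removes this ambiguity, and five generically leave no other.

**Competing channels.** Let $n$ irreversible reactions share the same reactants, as in [7], and measure all initial rates, so that $g=\sum_jk_j\gamma_j$ after normalization. The inequality

$$r(U+\tilde U)+r(U\cap\tilde U)\le r(U)+r(\tilde U)$$

shows that the minimizers in (6) are closed under intersection. Here $r$ is invariant under positive diagonal scalings of $U$. The smallest minimizer is therefore also invariant, so it is a coordinate subspace. Consequently

$$m^*=\left\lceil p\max_{S\ne\emptyset}\frac{|S|}{\dim\operatorname{span}\{\gamma_j:j\in S\}}\right\rceil,$$

where $S$ ranges over sets of channels. This is the density ratio familiar from the covering theorems of Nash-Williams and Edmonds.

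## 5. CONCLUSION

For isothermal experiments with Arrhenius rate laws and semialgebraic level sets, the growth rate of the expected information gain is determined by the ranks of a single run, through (6). The formula gives the exact number of conditions needed to reach the largest growth rate. For sufficiently sampled concentration histories, one more generic condition leaves only fixed rescalings and finitely many monomial symmetries of the rate constants. The design then enters the low-noise limit only through the Bayesian D-criterion. In the three classes of Theorem 3, no continuous ambiguity remains among the reactions that affect the signal.

These results are asymptotic. They do not bound the noise level at which the limit becomes accurate, which may be very small for a narrow temperature range or a weakly coupled reaction. We have not shown that the maximum-slope observable of [4] satisfies Assumption A when several rates are unknown. We also do not know whether $U_\infty=0$ for every mass-conserving mechanism without silent reactions, whatever its initial mixture.

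## REFERENCES

1. J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.
2. Y. M. Ayala and E. Di Cera. A simple method for the determination of individual rate constants for substrate hydrolysis by serine proteases. *Protein Science*, 9:1589–1593, 2000.
3. E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.
4. F. Bisetti, D. Kim, O. Knio, Q. Long, and R. Tempone. Optimal Bayesian experimental design for priors of compact support with application to shock-tube experiments for combustion kinetics. *International Journal for Numerical Methods in Engineering*, 2016. doi:10.1002/nme.5211.
5. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
6. D. J. Cole and B. J. T. Morgan. Parameter redundancy with covariates. *Biometrika*, 97:1002–1005, 2010.
7. G. Craciun and C. Pantea. Identifiability of chemical reaction networks. *Journal of Mathematical Chemistry*, 44:244–259, 2008.
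8. J. Draisma, J. Rau, and C. H. Yuen. The dimension of an amoeba. *Bulletin of the London Mathematical Society*, 52:16–23, 2020.
9. Y. Ilyashenko and S. Yakovenko. *Lectures on Analytic Differential Equations*. American Mathematical Society, 2008.
10. G. Koliander, G. Pichler, E. Riegler, and F. Hlawatsch. Entropy and source coding for integer-dimensional singular random variables. *IEEE Transactions on Information Theory*, 62:6124–6154, 2016.
11. Q. Long, M. Scavino, R. Tempone, and S. Wang. Fast estimation of expected information gains for Bayesian experimental designs based on Laplace approximations. *Computer Methods in Applied Mechanics and Engineering*, 259:24–39, 2013.
12. Q. Long, M. Scavino, R. Tempone, and S. Wang. A Laplace method for under-determined Bayesian optimal experimental designs. *Computer Methods in Applied Mechanics and Engineering*, 285:849–876, 2015.
13. A. Ovchinnikov, A. Pillay, G. Pogudin, and T. Scanlon. Multi-experiment parameter identifiability of ODEs and model theory. *SIAM Journal on Applied Algebra and Geometry*, 6:339–367, 2022.
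14. I. Siekmann. Modelling ion channels with a view towards identifiability. *Bulletin of Mathematical Biology*, 88:2, 2026.
15. E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.
16. B. Zilber. Exponential sums equations and the Schanuel conjecture. *Journal of the London Mathematical Society*, 65:27–44, 2002.
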